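# THE MINIMAX BOUNDARY OF INTERACTION SCREENING VIA KENDALL'S RANK CORRELATION FOR ARBITRARY CLASS PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interaction screening reduces a large collection of pairs of predictors to a short list that should contain all the important pairs. The Class-to-Class Kendall Interaction Filter (CCKIF) does this by comparing rank correlations between classes. Although it is intended for imbalanced data, its sure screening property is known only when all class probabilities have the same order. In this study, we determine, up to absolute constants, the smallest CCKIF score at which sure screening is possible. The result holds in finite samples for every vector of class probabilities, and it includes the dependence on the dimension, the sparsity, the length of the list, and the error probability. We also give a ranking with no tuning parameter. In high dimensions, it attains the boundary whenever every class has expected size at least one, and also for any number of comparable classes. Finally, we enlarge the exponent in the existing theorem by the square of the number of classes, and we prove that the empirical CCKIF score can nevertheless miss the boundary by a polynomial factor.

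*Key Words and Phrases:* Screening, Interaction, Kendall's rank correlation, Imbalanced data, Minimax rate.

## 1. Introduction

When the predictors far outnumber the observations, most of them must be discarded before a model can be fitted. Sure independence screening (Fan and Lv, 2008) ranks the predictors by a marginal score and keeps the leading ones. Its basic guarantee, the sure screening property, is that no important predictor is lost with high probability. Later versions use rank correlations (Li et al., 2012) or allow a growing number of classes (Cui et al., 2015). Methods for interactions include those of Hao and Zhang (2014) and Fan et al. (2015).

For multi-class classification, Anzarmou et al. (2023) introduced the Kendall Interaction Filter (KIF). Tanaka and Matsui (2024) modified it into CCKIF in order to give minor classes more influence. Both papers prove the sure screening property when all $K$ class probabilities are of order $1/K$, the scores are at least of order $n^{-r}$ with $r<1/2$, and $K$ grows more slowly than $n^{1/2-r}$. These conditions exclude severe imbalance, and neither paper gives a lower bound.

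Optimality results exist for neighboring problems. Zhou et al. (2015) give a minimax test for the equality of two large Kendall matrices. Abramovich and Pensky (2019) and Moryoussef and Kipnis (2026) study the selection of main effects in Gaussian models with many classes; the latter obtain a sharp classification boundary for balanced classes. Chhor et al. (2022) treat signal detection in Gaussian sequences with unequal variances. For testing a given discrete distribution, Valiant and Valiant (2017) obtained rates that depend on that distribution, and Zhang (2026) determined them at every confidence level. Canonne et al. (2018) found the worst-case sample size for testing conditional independence of binary variables over many strata. To our knowledge, no screening boundary is known for class-wise rank correlations with general class probabilities.

This study finds that boundary. It improves the sure screening theorem of Tanaka and Matsui (2024) in three ways.

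- It removes all conditions on the number of classes and their probabilities.
- It replaces the signal condition by one that is necessary and sufficient up to absolute constants.
- It attains the optimal order, over a range much wider than theirs, with a single ranking that is not given the class probabilities, the sparsity, or the error probability.

Several tools come from the testing literature. Weighted quadratic statistics and random sign priors are classical (Ingster and Suslina, 2003). Weights with the power $2/3$ appear in Valiant and Valiant (2017), and Zhang (2026) uses a variational formula and saturating weights similar to ours. Dyadic grouping is a standard device (e.g., Diakonikolas and Kane, 2016). The use of strata with at least four observations, and of three matched moments in the lower bound, is due to Canonne et al. (2018).

Section 2 reviews CCKIF. Section 3 defines the new scores and states the theorems. Section 4 evaluates the boundary in examples, and Section 5 discusses limitations. All proofs are in the Appendix.

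## 2. CCKIF method

We observe $n\ge4$ independent copies of $(Y,X_1,\dots,X_p)$, where $Y\in\{1,\dots,K\}$, $K\ge2$, and $\pi_k=\mathbb P(Y=k)>0$. Let $n_k$ be the size of class $k$, and let $N=p(p-1)/2$ be the number of interactions $(j,l)$, $j<l$. With a tilde denoting an independent copy, the in-class Kendall rank correlation is

$$\tau_k=2\,\mathbb P\big((X_j-\tilde X_j)(X_l-\tilde X_l)>0\mid Y=\tilde Y=k\big)-1 .$$

We omit the indices $(j,l)$ when one interaction is being considered. The CCKIF score is

$$w_{j,l}=\frac1{K^2}\sum_{k=1}^K\sum_{m=1}^K\pi_{k,m}|\tau_k-\tau_m|,\qquad \pi_{k,m}=\mathfrak m(\pi_k,\pi_m).$$

We assume that the average $\mathfrak m$ is symmetric, nondecreasing in each argument, and homogeneous of degree one, with $\mathfrak m(1,1)=1$. This covers the arithmetic, geometric, and harmonic averages suggested by Tanaka and Matsui (2024). Since $\pi_{k,m}>0$, the score is zero exactly when $\tau_1=\dots=\tau_K$.

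The empirical score $\hat w_{j,l}$ replaces $\pi_k$ by $\hat\pi_k=n_k/n$ and $\tau_k$ by its U-statistic $\hat\tau_k$. We put $\hat\tau_k=0$ if $n_k<2$. Let $\boldsymbol S$ be a set of $s$ important interactions. Theorem 1 of Tanaka and Matsui (2024) assumes

**(C1)** $c_1/K\le\pi_k\le c_2/K$ for all $k$,

together with $\min_{\boldsymbol S}w_{j,l}>2cn^{-r}$, $K=O(n^d)$, $d<1/2-r$, and $\log p=o(n^{1-2r})$. It states that

$$\mathbb P\Big(\max_{j,l}|\hat w_{j,l}-w_{j,l}|>cn^{-r}\Big)=O\big(p^2n^{2d}\exp(-c'n^{1-2r})\big).\tag{1}$$

It also states that thresholding at $cn^{-r}$ loses an element of $\boldsymbol S$ with probability $O(sn^{2d}\exp(-c'n^{1-2r}))$.

## 3. Proposed method

### 3.1. Split CCKIF scores

The absolute values in $\hat w_{j,l}$ turn noise into a positive bias, and this bias varies between interactions. We avoid it by multiplying independent estimates.

For each class with $n_k\ge4$, let $\hat\tau_k'$ and $\hat\tau_k''$ be the empirical Kendall correlations of its first $\lfloor n_k/2\rfloor$ observations and of the remaining ones. For weights $h\in[0,1]^K$ and a candidate common correlation $t$, put

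$$Q_k(t)=\frac{n_k}{16}(\hat\tau_k'-t)(\hat\tau_k''-t),\qquad U(h,t)=\sum_{k:\,n_k\ge4}\Big\{h_kQ_k(t)-\frac{h_k^2}{4}\Big\}.$$

Group the classes by size into $G_i=\{k:2^i\le n_k<2^{i+1}\}$, $i\ge2$. The number $R$ of nonempty groups is at most

$$\Lambda=\min(K,\log_2n).$$

Let $\mathcal H$ be the set of $h\in[0,1]^K$ that are constant on each group. The **split score** is

$$\hat u_{j,l}=\frac12\min_{|t|\le1}\max_{h\in\mathcal H}U(h,t)-R\log2 .$$

The inner maximum equals $\sum_i|G_i|\psi(\bar Q_i(t))$. Here $\bar Q_i$ is the average of $Q_k$ over a nonempty group $G_i$, and $\psi(x)$ equals $0$, $x^2$, and $x-1/4$ on $(-\infty,0]$, $[0,1/2]$, and $[1/2,\infty)$, respectively. The score therefore requires two Kendall correlations per class and a convex minimization in one variable.

We use a second score when $\pi=(\pi_1,\dots,\pi_K)$ is known. Write

$$\lambda_k=n\pi_k,\quad M_k=\max(\lambda_k,1),\quad v_k=\min(\lambda_k,1),\quad g_k=v_k^4,\quad D_k=\frac1{K^2}\sum_{m\ne k}\pi_{k,m}.$$

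Fix $L\ge1$. If $\sum_kg_k\le L$, let $h_k^*=1$ for all $k$. Otherwise, let

$$h_k^*=\min\Big\{1,\Big(\frac{\mu D_k^2}{g_k^2M_k}\Big)^{1/3}\Big\},\tag{2}$$

where $\mu>0$ is chosen, by continuity, so that $\sum_kg_k(h_k^*)^2=L$. The **known-probability score** is $\hat u^*_{j,l}=\min_{|t|\le1}U(h^*,t)$.

### 3.2. Theoretical properties

For $0\le\theta\le1$, define

$$I_k(\theta)=\min\{\lambda_k\theta^2,\ \lambda_k^2\theta^4,\ \lambda_k^4\theta^4\}=g_k\min\{M_k\theta^2,\ M_k^2\theta^4\}.$$

This measures the information in class $k$ about a change in $\tau_k$ of size $\theta$ and unknown sign. The boundary is

$$\rho(L)=\max\Big\{\sum_{k=1}^KD_k\theta_k:\ \theta\in[0,1]^K,\ \sum_{k=1}^KI_k(\theta_k)\le L\Big\}.\tag{3}$$

The definitions give

$$I_k(\gamma\theta)\le\gamma^2I_k(\theta)\quad(0\le\gamma\le1),\qquad \rho(aL)\le\sqrt a\,\rho(L)\quad(a\ge1).\tag{4}$$

For $\kappa\ge1$, let $\mathcal R_\kappa=\{k:v_k<\kappa^{-1}\max_mv_m\}$. This set is empty if every $n\pi_k\ge1/\kappa$, however imbalanced the classes are. It is also empty under (C1) with $\kappa=c_2/c_1$, for every $K$.

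Let $\boldsymbol S_0=\{(j,l):w_{j,l}=0\}$. We consider two alternative conditions.

**(A1)** $\hat{\boldsymbol S}=\{(j,l):\hat u^*_{j,l}>L\}$ and $\min_{\boldsymbol S}w_{j,l}\ge C\rho(L)$.

**(A2)** $\hat{\boldsymbol S}=\{(j,l):\hat u_{j,l}>L\}$ and $\min_{\boldsymbol S}w_{j,l}\ge C_\kappa\,\rho(L+\Lambda)+4\sum_{k\in\mathcal R_\kappa}D_k$.

**Theorem 1 (Sure screening property).** *There are an absolute constant $C$ and a constant $C_\kappa$ depending only on $\kappa$ such that, for every distribution of $(Y,X_1,\dots,X_p)$ and every $L\ge1$, each of (A1) and (A2) implies*

$$\text{i.}\quad\mathbb P(\boldsymbol S\subseteq\hat{\boldsymbol S})\ge1-se^{-L},\qquad\qquad\text{ii.}\quad\mathbb E|\hat{\boldsymbol S}\cap\boldsymbol S_0|\le Ne^{-L}.$$

Next, we show that $\rho$ cannot be improved. Let $\mathcal P(\varepsilon)$ consist of the distributions with class probabilities $\pi$ for which $\boldsymbol S=\{(j,l):w_{j,l}>0\}$ has at most $s$ elements, each with score at least $\varepsilon$. Consider all procedures, possibly randomized and possibly using $\pi$, that return at most $q$ interactions. Let $\varepsilon^*$ be the infimum of the $\varepsilon$ for which one of them satisfies $\mathbb P(\boldsymbol S\subseteq\hat{\boldsymbol S})\ge1-\delta$ throughout $\mathcal P(\varepsilon)$.

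**Theorem 2 (Minimax screening boundary).** *Let $1\le s\le q\le N/16$, $0<\delta\le1/4$, and $L=\log\{2sN/(q\delta)\}$. There are absolute constants $c,C>0$ such that, for all $n\ge4$, $K$, and $\pi$,*

$$c\,\rho(L)\le\varepsilon^*\le C\rho(L).$$

*Keeping the $q$ largest values of $\hat u^*_{j,l}$ attains the upper bound. Keeping the $q$ largest values of $\hat u_{j,l}$ succeeds with probability at least $1-\delta$ on $\mathcal P(\varepsilon)$ whenever $\varepsilon\ge C_\kappa\rho(L+\Lambda)+4\sum_{k\in\mathcal R_\kappa}D_k$.*

In the usual setting $q\le n\le p$, we have $\Lambda\le2L$, so $\rho(L+\Lambda)\le\sqrt3\,\rho(L)$. Moreover, if $\sum_{k\in\mathcal R_\kappa}\lambda_k^4\le L$, then the indicator of $\mathcal R_\kappa$ is feasible in (3), and $\sum_{k\in\mathcal R_\kappa}D_k\le\rho(L)$. Under these two conditions, the ranking by $\hat u_{j,l}$ has the optimal order. The same ranking serves all such $s$, $q$, and $\delta$, and every average $\mathfrak m$.

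**Corollary 1 (Ranking consistency property).** *Suppose that $\mathcal R_\kappa=\emptyset$, that $w_{j,l}=0$ outside $\boldsymbol S$, and that $\min_{\boldsymbol S}w_{j,l}\ge2C_\kappa\rho(\log(np))$. Then $\min_{\boldsymbol S}\hat u_{j,l}>\max_{\boldsymbol S^c}\hat u_{j,l}$ with probability at least $1-n^{-2}$. If the conditions hold for all large $n$, then almost surely so does this inequality.*

The last theorem concerns the original empirical score.

**Theorem 3 (Empirical CCKIF score).**

*i. Under (C1), there is a constant $C$ depending only on $c_1,c_2$ such that, for all $x>0$,*

$$\mathbb P\Big(|\hat w_{j,l}-w_{j,l}|>\frac CK\sqrt{\frac{K+x}{n}}\Big)\le2e^{-x}.$$

*ii. Let $\pi_k=1/K$, $K\to\infty$, $K\log K=o(n)$, $1\le q\le N/16$, and $0<\varepsilon_n=o((nK)^{-1/2})$. There are distributions in $\mathcal P(\varepsilon_n)$ with one important interaction such that the probability that it is among the $q$ largest values of $\hat w_{j,l}$ tends to zero.*

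For $r<1/2$ and large $n$, part (i) bounds the probability in (1) by $p^2\exp(-c'K^2n^{1-2r})$, with no restriction on $K$. Part (ii) shows that the term $(nK)^{-1/2}$ in part (i) is a real obstacle for this score.

## 4. Explicit rates

We write $a\asymp b$ when $a/b$ lies between two positive constants.

### 4.1. Comparable classes

Define

$$B(n,K,L)=\frac1K\min\Big\{1,\ \max\Big\{\Big(\frac Ln\Big)^{1/2},\Big(\frac{KL}{n^2}\Big)^{1/4},\Big(\frac{K^3L}{n^4}\Big)^{1/4}\Big\}\Big\}.$$

**Proposition 1.** *Under (C1), $\rho(L)\asymp B(n,K,L)$, with constants depending only on $c_1,c_2$.*

Suppose that $\min_{\boldsymbol S}w_{j,l}\ge\varepsilon$, and put

$$H=\min\{nK^2\varepsilon^2,\ n^2K^3\varepsilon^4,\ n^4K\varepsilon^4\}.$$

If $H$ exceeds a large multiple of $\Lambda$, then (A2) holds with $L=cH$. The split score then loses an important interaction with probability at most $se^{-cH}$.

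For $K\asymp n^d$ and $\varepsilon\asymp n^{-r}$ with $r>d$, Theorem 2 also gives the largest admissible dimension. With $q\le p$ and fixed $\delta$, the transition between possible and impossible screening is at

$$\log p\asymp n^{\min\{1+2d-2r,\ 2+3d-4r,\ 4+d-4r\}}.$$

The earlier theorem requires $\log p=o(n^{1-2r})$ and $d+r<1/2$. The new range includes $r>1/2$, and it includes more classes than observations.

For example, let $K\asymp\sqrt n$ and $p=n$. The boundary is $n^{-7/8}(\log n)^{1/4}$, and the split score attains it. By Theorem 3, the empirical CCKIF score requires order $n^{-3/4}$.

### 4.2. Imbalanced classes

**Proposition 2.** *Let $L\ge1$.*

*i. If $\min_kn\pi_k\ge L$, then, within a factor of two,*

$$\rho(L)\asymp\Big(\frac Ln\sum_k\frac{D_k^2}{\pi_k}\Big)^{1/2}+\frac{L^{1/4}}{\sqrt n}\Big\{\sum_k\Big(\frac{D_k^2}{\pi_k}\Big)^{2/3}\Big\}^{3/4}.$$

*ii. Suppose that $\mathfrak m$ is the arithmetic average, $\pi_1=1-\alpha\ge1/2$, and the other classes are equally likely. Then $\rho(L)\asymp B(\alpha n,K,L)$, with absolute constants.*

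In part (ii), the effective sample size is the expected number of minor-class observations. The proportion $\alpha$ may tend to zero at any rate.

## 5. Discussion

The function (3) describes sure screening for the CCKIF score under arbitrary class probabilities. The dimension, the sparsity, the list length, and the error probability enter only through $L$.

The results have three limitations.

First, when very many classes have expected size below one and other classes are much larger, our optimal procedure uses $\pi$. The guarantee for the split score then contains the extra term in (A2). We have not determined the best rate for unknown $\pi$ in that case.

Second, the control of false selections concerns interactions with score zero. Interactions with small positive scores do not affect Theorem 1 (i), but they may be selected.

Third, the constants are not optimized, and we have not examined numerical performance.

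## References

Abramovich, F. and Pensky, M. (2019). Classification with many classes: challenges and pluses. *Journal of Multivariate Analysis*, 174:104536.

Anzarmou, Y., Mkhadri, A., and Oualkacha, K. (2023). The Kendall interaction filter for variable interaction screening in high dimensional classification problems. *Journal of Applied Statistics*, 50(7):1496–1514.

Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. (2018). Testing conditional independence of discrete distributions. *Proceedings of STOC 2018*, 735–748.

Chhor, J., Mukherjee, R., and Sen, S. (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. *arXiv:2211.08580*.

Cui, H., Li, R., and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. *Journal of the American Statistical Association*, 110(510):630–641.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proceedings of FOCS 2016*, 685–694.

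Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society Series B*, 70(5):849–911.

Fan, Y., Kong, Y., Li, D., and Zheng, Z. (2015). Innovated interaction screening for high-dimensional nonlinear classification. *Annals of Statistics*, 43(3):1243–1272.

Hao, N. and Zhang, H. H. (2014). Interaction screening for ultrahigh-dimensional data. *Journal of the American Statistical Association*, 109(507):1285–1301.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11(1):286–295.

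Li, G., Peng, H., Zhang, J., and Zhu, L. (2012). Robust rank correlation based screening. *Annals of Statistics*, 40:1846–1877.

Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. *arXiv:2611.02255*.

Tanaka, S. and Matsui, H. (2024). Interaction screening via Kendall's rank correlation for imbalanced multi-class classification. *Bulletin of Informatics and Cybernetics*, 56(5):1–24.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46(1):429–455.

Zhang, X. (2026). Tilt and hide: instance-optimal identity testing at every distance and confidence level. *arXiv:2612.38951*.

Zhou, C., Han, F., Zhang, X., and Liu, H. (2015). An extreme-value approach for testing the equality of large U-statistic based correlation matrices. *arXiv:1502.03211*.

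## Appendix: Proofs

Let $\boldsymbol Y$ denote the vector of labels. We say that $\xi$ has variance proxy $\sigma^2$ if $\mathbb Ee^{u\xi}\le e^{u^2\sigma^2/2}$ for all real $u$. Each tail of $\xi$ beyond $\sqrt{2\sigma^2x}$ then has probability at most $e^{-x}$. Integrating over a normally distributed $u$ gives

$$\mathbb E\exp\{a\xi^2/(2\sigma^2)\}\le(1-a)^{-1/2},\qquad0\le a<1.\tag{5}$$

We use two published facts.

**(F1)** Take a U-statistic of order two with kernel in $[-1,1]$, based on $m$ i.i.d. observations. After centering, it has variance proxy $1/\lfloor m/2\rfloor$ (Hoeffding, 1963, Section 5).

**(F2)** Multinomial counts are negatively associated. Hence $\mathbb E\prod_kf_k(n_k)\le\prod_k\mathbb Ef_k(n_k)$ for nonnegative functions that are all nondecreasing or all nonincreasing (Joag-Dev and Proschan, 1983).

Lemmas 1–4 prepare the proof of Theorem 1. For weights $h\in[0,1]^K$ that are functions of $\boldsymbol Y$, put

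$$W=\sum_{k:\,n_k\ge4}h_k^2,\qquad V=\min_{t\in\mathbb R}\sum_{k:\,n_k\ge4}n_kh_k(\tau_k-t)^2 .$$

**LEMMA 1.** *(i) If all $\tau_k$ equal $\tau$, then $\mathbb E(e^{U(h,\tau)}\mid\boldsymbol Y)\le1$.*

*(ii) For arbitrary $\tau_k$ and $x>0$,*

$$\mathbb P\Big(\min_{|t|\le1}U(h,t)<\frac V{32}-\frac W2-3x\ \Big|\ \boldsymbol Y\Big)\le4e^{-x}.$$

### Proof of Lemma 1

Condition on $\boldsymbol Y$, and restrict all sums to classes with $n_k\ge4$. The errors $\xi_k=\hat\tau_k'-\tau_k$ and $\eta_k=\hat\tau_k''-\tau_k$ are mutually independent. By (F1) and $\lfloor n_k/4\rfloor\ge n_k/8$, each has variance proxy $8/n_k$. Put $b_k=n_kh_k$. Integrating first over $\xi_k$ and then using (5), we obtain

$$\mathbb E\exp(\pm b_k\xi_k\eta_k/16)\le(1-h_k^2/4)^{-1/2}\le e^{h_k^2/4}.\tag{6}$$

Multiplying over $k$ proves (i).

For (ii), we may assume $b=\sum_kb_k>0$. Let $\bar\tau=\sum_kb_k\tau_k/b$ and

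$$T_1=\sum_kb_k(\tau_k-\bar\tau)(\xi_k+\eta_k),\quad T_2=\frac1{\sqrt b}\sum_kb_k(\xi_k+\eta_k),\quad T_3=\sum_kb_k\xi_k\eta_k .$$

For $t=\bar\tau+z$, expansion gives

$$16\sum_kh_kQ_k(t)=V+T_1+T_3+bz^2-z\sqrt b\,T_2\ge V+T_1+T_3-T_2^2/4 .$$

The variables $T_1$ and $T_2$ have variance proxies $16V$ and $16$. Together with (6), this shows that, with probability at least $1-4e^{-x}$,

$$T_1\ge-\sqrt{32Vx}\ge-V/2-16x,\qquad T_2^2\le32x,\qquad T_3\ge-4W-16x .$$

On this event, $U(h,t)\ge V/32-W/2-5x/2$ for every $t$. □

**LEMMA 2.** *For $\theta\in[0,2]^K$ and $\bar V=\sum_kg_kM_kh_k^*\theta_k^2$,*

$$\sum_kD_k\theta_k\le2\rho(L)\Big(1+\sqrt{\bar V/L}\Big).$$

### Proof of Lemma 2

Let $a=\max(2,\sqrt{\bar V/L})$. Since $I_k(z)\le g_kM_kz^2$, the vector with entries $\mathbb 1\{h_k^*=1\}\theta_k/a$ is feasible in (3). The classes with $h_k^*=1$ therefore contribute at most $a\rho(L)$.

If other classes exist, then (2) applies. It gives $D_k\ge g_k\{M_k(h_k^*)^3/\mu\}^{1/2}$, with equality when $h_k^*<1$. By the Cauchy–Schwarz inequality,

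$$\sum_{h_k^*<1}D_k\theta_k\le\mu^{-1/2}\Big\{\sum_kg_k(h_k^*)^2\Big\}^{1/2}\bar V^{1/2}=\sqrt{L\bar V/\mu}.$$

The vector $\theta_k^\circ=\sqrt{h_k^*/M_k}$ is feasible, because $I_k(\theta_k^\circ)\le g_k(h_k^*)^2$. Hence $\rho(L)\ge\sum_kD_k\theta_k^\circ\ge L/\sqrt\mu$. The last display is thus at most $\rho(L)\sqrt{\bar V/L}$. Adding the two contributions proves the lemma. □

**LEMMA 3.** *Let $Z_k=\mathbb 1\{n_k\ge\max(4,M_k/2)\}$.*

*(i) There is an absolute $c_0>0$ such that $\mathbb E\exp(-\sum_kx_kZ_k)\le\exp(-c_0\sum_kg_kx_k)$ whenever $0\le x_k\le M_k$.*

*(ii) If the functions $f_k$ take values in $[0,1]$ and are monotone in the same direction, then $\mathbb P\{\sum_kf_k(n_k)>2\sum_k\mathbb Ef_k(n_k)+x\}\le e^{-x}$.*

*(iii) $\mathbb P(n_k\ge4)\le g_k$, $\ \mathbb E(n_k\mathbb 1\{n_k\ge4\})\le g_kM_k$, and $\mathbb E\{\lambda_k/\max(n_k,1)\}\le2$.*

### Proof of Lemma 3

For (i), by (F2) and the convexity of $x\mapsto\log\mathbb Ee^{-xZ_k}$, it suffices to show that $\mathbb Ee^{-M_kZ_k}\le e^{-c_0g_kM_k}$.

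If $\lambda_k\ge8$, the Chernoff bound $\mathbb P(n_k<\lambda_k/2)\le e^{-\lambda_k/8}$ gives

$$\mathbb Ee^{-M_kZ_k}\le e^{-\lambda_k/8}+e^{-\lambda_k}\le e^{-\lambda_k/16}.$$

If $\lambda_k<8$, then $Z_k=\mathbb 1\{n_k\ge4\}$. Comparison with a binomial variable of success probability $v_k/n$ gives

$$\mathbb P(Z_k=1)\ge\binom n4\Big(\frac{v_k}n\Big)^4\Big(1-\frac1n\Big)^{n-4}\ge\frac{g_k}{256e}.$$

Thus $\mathbb Ee^{-M_kZ_k}\le1-(1-e^{-1})g_k/(256e)$, which suffices because $M_k\le8$.

Part (ii) follows from (F2), the bound $e^f\le1+2f$ on $[0,1]$, and Markov's inequality.

The first two claims of (iii) are immediate for $\lambda_k\ge1$. For $\lambda_k<1$, use $n_k\mathbb 1\{n_k\ge4\}\le4\binom{n_k}4$ and $\mathbb E\binom{n_k}4\le\lambda_k^4/24$. The third claim follows from $\mathbb E(n_k+1)^{-1}\le1/\{(n+1)\pi_k\}$. □

**LEMMA 4.** *Fix $L\ge1$, $A\ge1$, and a set $\mathcal R$ of classes. Suppose that the weights $h$ satisfy*

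$$n_kh_k\ge Z_kM_kh_k^*/4\quad(k\notin\mathcal R),\qquad\mathbb P(W>AL)\le2e^{-4L}.\tag{7}$$

*There is a constant $C_A$, depending only on $A$, such that $w\ge C_A\rho(L)+4\sum_{k\in\mathcal R}D_k$ implies*

$$\mathbb P\Big\{\min_{|t|\le1}U(h,t)\le2L\Big\}\le e^{-L}.$$

### Proof of Lemma 4

By continuity, there is $t_0\in[-1,1]$ for which the two sums

$$\sum_{k\notin\mathcal R}g_kM_kh_k^*(\tau_k-t_0)_\pm^2$$

are equal. Here $z_+$ and $z_-$ are the positive and negative parts of $z$. Denote the common value by $\bar V/2$. The triangle inequality and Lemma 2 give

$$w\le2\sum_kD_k|\tau_k-t_0|\le4\rho(L)\Big(1+\sqrt{\bar V/L}\Big)+4\sum_{k\in\mathcal R}D_k .$$

Hence $\bar V\ge(C_A/4-1)^2L$, provided $C_A\ge4$.

Put $x_k^\pm=\mathbb 1\{k\notin\mathcal R\}M_kh_k^*(\tau_k-t_0)_\pm^2/4$. Then $0\le x_k^\pm\le M_k$ and $\sum_kg_kx_k^\pm=\bar V/8$. We have $(\tau_k-t)^2\ge(\tau_k-t_0)_+^2$ for $t\le t_0$, and $(\tau_k-t)^2\ge(\tau_k-t_0)_-^2$ for $t\ge t_0$. By (7), therefore,

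$$V\ge\min\Big\{\sum_kx_k^+Z_k,\ \sum_kx_k^-Z_k\Big\}.$$

Lemma 3 (i) and Markov's inequality give $V\ge c_0\bar V/8-4L$ with probability at least $1-2e^{-4L}$. Combine this with (7) and with Lemma 1 (ii) at $x=4L$. With probability at least $1-8e^{-4L}\ge1-e^{-L}$,

$$\min_{|t|\le1}U(h,t)\ge\frac{c_0\bar V}{256}-\frac L8-\frac{AL}2-12L .$$

The right side exceeds $2L$ when $C_A$ is large enough. □

### Proof of Theorem 1

We show that each interaction in $\boldsymbol S_0$ is selected with probability at most $e^{-L}$, and that each interaction in $\boldsymbol S$ is missed with probability at most $e^{-L}$. Summation then gives (i) and (ii).

First, assume (A1). If all $\tau_k$ equal $\tau$, then $\hat u^*\le U(h^*,\tau)$, and Lemma 1 (i) gives $\mathbb P(\hat u^*>L)\le e^{-L}$. For an interaction in $\boldsymbol S$, apply Lemma 4 with $h=h^*$ and $\mathcal R=\emptyset$. Since $\sum_kg_k(h_k^*)^2\le L$, Lemma 3 (ii) and (iii) give (7) with $A=6$.

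Next, assume (A2), and suppose that all $\tau_k$ equal $\tau$. For a nonempty group, put

$$\Psi_i=\max_{0\le f\le1}\sum_{k\in G_i}\{fQ_k(\tau)-f^2/4\}\ge0 .$$

For $x>0$, the event $\{\Psi_i>x\}$ is the union over $f\in(0,1]$ of the events

$$\Big\{\sum_{k\in G_i}Q_k(\tau)>x/f+f|G_i|/4\Big\}.$$

Given $\boldsymbol Y$, these events are nested, and each has probability at most $e^{-x}$ by Lemma 1 (i). Thus $\mathbb P(\Psi_i>x\mid\boldsymbol Y)\le e^{-x}$, and $\mathbb E(e^{\Psi_i/2}\mid\boldsymbol Y)\le2$. The $\Psi_i$ are conditionally independent, and $\hat u\le\sum_i\Psi_i/2-R\log2$. Hence $\mathbb Ee^{\hat u}\le1$, and $\mathbb P(\hat u>L)\le e^{-L}$.

It remains to treat an interaction in $\boldsymbol S$ under (A2). Let $h^*$ be the weights for $L'=L+\Lambda$. We construct $h\in\mathcal H$ satisfying (7) with $L'$ and $\mathcal R=\mathcal R_\kappa$. Write $\Delta(x,y)=\max(x/y,y/x)$.

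The sums defining $D_k$ and $D_m$ share the term $\pi_{k,m}$. Comparing the other terms by the monotonicity and homogeneity of $\mathfrak m$ gives

$$D_m/D_k\le\max(1,\lambda_m/\lambda_k).$$

If $m\notin\mathcal R_\kappa$, then $v_k\le\kappa v_m$ for every $k$. Since $\lambda_k=v_kM_k$ and $g_k=v_k^4$, it follows that

$$\frac{D_m/g_m}{D_k/g_k}\le\kappa^4\max(1,M_m/M_k).$$

By (2), or trivially if all weights equal one,

$$h_m^*\le\{\kappa^8\Delta(M_k,M_m)\}^{1/3}h_k^*\le\kappa^3\Delta(M_k,M_m)^{1/2}h_k^* .\tag{8}$$

Define $\phi(x)=\max_{m\notin\mathcal R_\kappa}h_m^*\Delta(x,M_m)^{-1/2}\le1$. Put $h_k=\phi(2^i)$ for $k\in G_i$, and $h_k=0$ if $n_k<4$. Then $h\in\mathcal H$. For $k\in G_i$, we also have $\Delta(2^i,M_k)\le2\Delta(n_k,M_k)$.

If $k\notin\mathcal R_\kappa$ and $Z_k=1$, then $n_k\ge M_k/2$, and so

$$n_kh_k\ge n_kh_k^*\{2\Delta(n_k,M_k)\}^{-1/2}\ge M_kh_k^*/4 .$$

This is the first part of (7).

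For the second part, (8) and $\Delta(M_k,M_m)\le\Delta(x,M_k)\Delta(x,M_m)$ give $\phi(x)\le\kappa^3h_k^*\Delta(x,M_k)^{1/2}$ for every $k$. Hence $h_k^2\le f_k(n_k)+\tilde f_k(n_k)$, where

$$f_k(x)=\mathbb 1\{x\ge4\}\min\Big\{1,\frac{2\kappa^6(h_k^*)^2x}{M_k}\Big\},\qquad\tilde f_k(x)=\mathbb 1\{\lambda_k\ge1\}\min\Big\{1,\frac{2\kappa^6(h_k^*)^2\lambda_k}{\max(x,1)}\Big\}.$$

The $f_k$ are nondecreasing and the $\tilde f_k$ are nonincreasing. By Lemma 3 (iii), their sums have expectations at most $2\kappa^6L'$ and $4\kappa^6L'$. Lemma 3 (ii) now gives the second part of (7) with $A=12\kappa^6+8$.

By Lemma 4, with probability at least $1-e^{-L'}$,

$$\hat u\ge\tfrac12\min_{|t|\le1}U(h,t)-R\log2>L'-R\log2\ge L .$$

This completes the proof. □

### Proof of Theorem 2

First, we prove the upper bounds. The $q$ leading interactions contain $\boldsymbol S$ if all scores in $\boldsymbol S$ exceed $L$ and at most $q-s$ other scores do. By Theorem 1, Markov's inequality, and $s(q-s+1)\ge q$, this fails with probability at most

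$$se^{-L}+\frac{Ne^{-L}}{q-s+1}\le\frac{2sN}qe^{-L}=\delta .$$

Next, we prove the lower bound in three steps.

*Step 1: construction.* Let $\theta$ attain the maximum in (3). There is a set $\mathcal C$ of classes with

$$\frac2{K^2}\sum_{k\in\mathcal C}\sum_{m\notin\mathcal C}\pi_{k,m}\theta_k\ge\frac{\rho(L)}2,\tag{9}$$

because the left side has mean $\rho(L)/2$ for a uniformly random set. Put $t_k=\gamma\theta_k\mathbb 1\{k\in\mathcal C\}$, where the absolute constant $\gamma\in(0,1/36]$ is chosen below.

All predictors take values in $[-1,1]$, and densities are relative to the uniform distribution. Writing $x,y$ for the signs of the predictors, we use the density $1+a_1x$ for one predictor and

$$1+a_1x+a_2y+a_3xy\tag{10}$$

for two. Given the signs, the coordinates are independent and uniform on half-intervals. The Kendall correlation of (10) is therefore

$$\mathbb E\{(x-\tilde x)(y-\tilde y)\}/4=(a_3-a_1a_2)/2 .$$

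Let $\mathcal M$ be a set of disjoint pairs of predictors. Divide the predictors into blocks, namely the pairs in $\mathcal M$ and the remaining single predictors. Make the blocks independent given $Y$. Draw the parameters independently for each block and each class $k$ as follows, where $\sigma,\sigma'$ are uniform signs, $\beta$ is uniform on $\{0,1\}$, and these three are independent.

| Class | Single predictor: $a_1$ | Pair in $\mathcal M$: $(a_1,a_2,a_3)$ |
|---|---|---|
| $\lambda_k\ge1$ | $0$ | $(0,\ 0,\ t_k\sigma)$ |
| $\lambda_k<1$ | $\sqrt{t_k}\,\sigma\beta$ | $(\sqrt{t_k}\,\sigma\beta,\ \sqrt{t_k}\,\sigma'\beta,\ t_k\sigma\sigma'/2)$ |

For a pair in $\mathcal M$, we have $|\tau_k|=t_k/2$ in the first row and $|\tau_k|=t_k/4$ in the second. By (9), its score is at least $\varepsilon=\gamma\rho(L)/8$ for every draw. Every other pair is independent given $Y$ and has score zero. Thus all the drawn distributions belong to $\mathcal P(\varepsilon)$ when $|\mathcal M|\le s$. Let $P_{\mathcal M}$ be the distribution of the sample, averaged over the parameters.

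*Step 2: divergence.* Let $\omega$ be a pair disjoint from those in $\mathcal M$. We claim that the Kullback–Leibler divergences between $P_{\mathcal M}$ and $P_{\mathcal M\cup\{\omega\}}$, in both directions, are at most

$$J=C_0\gamma^2L\tag{11}$$

for an absolute constant $C_0$.

The labels have the same distribution under both. Given the labels, both factorize over classes and blocks, and they differ only on $\omega$. Fix a class, and write $\nu=n_k$ and $t=t_k$. Let $F_0$ and $F_1$ be the densities of its $\nu$ observations on $\omega$ under $P_{\mathcal M}$ and $P_{\mathcal M\cup\{\omega\}}$. We use $\mathrm{KL}\le\chi^2$.

Suppose that $\lambda_k\ge1$. Then $F_0=1$ and $F_1=\mathbb E_\sigma\prod_{i\le\nu}(1+\sigma tx_iy_i)$. By convexity and additivity, both divergences are at most $\nu t^2/(1-t^2)\le2\nu t^2$. If $\nu t^2\le1$, we also have

$$\int(F_1-1)^2=\frac{(1+t^2)^\nu+(1-t^2)^\nu}2-1\le\cosh(\nu t^2)-1\le\nu^2t^4 .$$

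In this case, the arithmetic–geometric mean inequality gives $F_1\ge(1-t^2)^{\nu/2}\ge e^{-1}$. Hence both divergences are at most $3\min(\nu t^2,\nu^2t^4)$ for every $\nu$. Since $\mathbb En_k^2\le2\lambda_k^2$, their expectations are at most $6I_k(t)$.

Suppose that $\lambda_k<1$. Two single predictors have the joint density (10) with parameters

$$(\sqrt t\,\sigma\beta,\ \sqrt t\,\sigma'\beta',\ t\sigma\sigma'\beta\beta'),$$

where $\beta'$ is an independent copy of $\beta$. Compare this with the parameters of a pair in the table. By sign symmetry, the only nonconstant monomials of degree at most three that can have nonzero mean are $a_1^2$, $a_2^2$, $a_3^2$, and $a_1a_2a_3$. In both cases their means are $t/2$, $t/2$, $t^2/4$, and $t^2/4$.

Each of $F_0,F_1$ is the mean of $\prod_{i\le\nu}(1+\ell_i)$, where $\ell_i=a_1x_i+a_2y_i+a_3x_iy_i$ and $|\ell_i|\le3\sqrt t\le1/2$. On expanding the product, the terms with at most three factors $\ell_i$ have equal means. Therefore

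$$|F_1-F_0|\le162\cdot2^\nu t^2\,\mathbb 1\{\nu\ge4\},\qquad\min(F_0,F_1)\ge2^{-\nu}.$$

Both divergences are thus at most $162^2\,8^\nu t^4\mathbb 1\{\nu\ge4\}$. Moreover,

$$\mathbb E\big(8^{n_k}\mathbb 1\{n_k\ge4\}\big)\le\mathbb E\Big\{\binom{n_k}48^{n_k}\Big\}=\binom n4(8\pi_k)^4(1+7\pi_k)^{n-4}\le8^4e^7\lambda_k^4 .$$

The expected divergences are again at most an absolute multiple of $I_k(t)$. Summing over $k$ and using (4) proves (11).

*Step 3: reduction from screening.* Suppose that a procedure returns at most $q$ pairs and succeeds with probability at least $1-\delta$ on $\mathcal P(\varepsilon)$. We use the following consequence of the data processing inequality: for every event $E$,

$$\mathrm{KL}(P\,\|\,Q)\ge P(E)\log\{1/Q(E)\}-\log2 .\tag{12}$$

Some pair $\omega$ has $P_\emptyset(\omega\in\hat{\boldsymbol S})\le q/N$, whereas $P_{\{\omega\}}(\omega\in\hat{\boldsymbol S})\ge3/4$. Since $N/q\ge16$, (11) and (12) yield

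$$J\ge\tfrac34\log(N/q)-\log2\ge\tfrac12\log(N/q)\ge2\log2 .\tag{13}$$

Let $s'=\min(s,\lfloor p/4\rfloor)$. Since $p\ge7$, $\lfloor p/4\rfloor\ge p/7$, and $s\le p^2/32$, we have $s'\ge1$ and $s\le2(s')^2$. Draw an ordered list $\omega_1,\dots,\omega_{s'}$ of disjoint pairs uniformly at random. Let $P$ be the joint distribution of this list and a sample from $P_{\{\omega_1,\dots,\omega_{s'}\}}$. Let $P'$ be the joint distribution when the sample comes from $P_{\{\omega_1,\dots,\omega_{s'-1}\}}$ instead. By (11), $\mathrm{KL}(P'\,\|\,P)\le J$.

Let $E$ be the event that $\omega_{s'}$ is the only member of the list missing from $\hat{\boldsymbol S}$. Under $P$, the $s'$ events of this form are disjoint and equally likely, and each implies failure. Hence $P(E)\le\delta/s'$.

Under $P'$, the first $s'-1$ pairs are all selected with probability at least $3/4$. Given these pairs and $\hat{\boldsymbol S}$, the pair $\omega_{s'}$ is uniform on $\binom{p-2s'+2}2\ge N/4$ pairs. It is therefore selected with probability at most $4q/N\le1/4$. Thus $P'(E)\ge1/2$, and (12) and (13) give

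$$\log(s'/\delta)\le2J+2\log2\le3J .$$

Consequently,

$$L\le2\log2+\log(N/q)+2\log(s'/\delta)\le9J=9C_0\gamma^2L .$$

This is false when $\gamma$ is a small enough absolute constant. Therefore $\varepsilon^*\ge\gamma\rho(L)/8$. □

### Proof of Corollary 1

Take $L=2\log(np)$. Then $L+\Lambda\le4\log(np)$, so (A2) holds by (4). Theorem 1 gives $\mathbb P(\hat{\boldsymbol S}\ne\boldsymbol S)\le2Ne^{-L}\le n^{-2}$. The last claim follows from the Borel–Cantelli lemma. □

### Proof of Theorem 3

First, we prove (i). Put $u_k=|\hat\pi_k/\pi_k-1|$ and $\xi_k=\hat\tau_k-\tau_k$. Monotonicity and homogeneity give $|\hat\pi_{k,m}-\pi_{k,m}|\le\pi_{k,m}(u_k+u_m)$. Hence

$$|\hat w-w|\le\sum_kD_k(4u_k+2|\xi_k|)\le\frac{c_2}{K^2}\sum_k(4u_k+2|\xi_k|).\tag{14}$$

The sum $\sum_k|\hat\pi_k-\pi_k|$ has mean at most $\sqrt{K/n}$, and changing one label changes it by at most $2/n$. By McDiarmid's inequality, with probability at least $1-e^{-x}$,

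$$\sum_ku_k\le\frac K{c_1}\Big(\sqrt{K/n}+\sqrt{2x/n}\Big).$$

For the other sum, we use

$$\lambda_k\xi_k^2\le2n_k\xi_k^2+4\lambda_k\mathbb 1\{n_k<\lambda_k/2\}.$$

By (F1) and (5), $\mathbb E(e^{n_k\xi_k^2/16}\mid\boldsymbol Y)\le\sqrt2$ when $n_k\ge2$. The same bound is immediate when $n_k<2$. The Chernoff bound gives $\mathbb E\exp(\lambda_k\mathbb 1\{n_k<\lambda_k/2\}/8)\le2$. Conditional independence and (F2) now yield

$$\mathbb E\exp\Big(\sum_k\lambda_k\xi_k^2/32\Big)\le3^K .$$

By the Markov and Cauchy–Schwarz inequalities, with probability at least $1-e^{-x}$,

$$\sum_k|\xi_k|\le K\Big\{\frac{32(K\log3+x)}{c_1n}\Big\}^{1/2}.$$

Substituting both bounds in (14) proves (i).

Next, we prove (ii). With probability tending to one, every $n_k$ lies in $[n/(2K),2n/K]$. We condition on such labels, and the bounds below are uniform over them.

Let $X_1,X_3,\dots,X_p$ be independent uniform variables on $[0,1]$, independent of $Y$. Put $\eta=3K\varepsilon_n\to0$ and $z=\sqrt{\eta/2}$. In $\lfloor K/2\rfloor$ classes, let $X_2=X_1$. In the other classes, let $X_2=z-X_1$ if $X_1\le z$, and $X_2=X_1$ otherwise. The correlations $\tau_k$ of $(X_1,X_2)$ are $1$ and $1-\eta$, respectively. Hence

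$$w_{1,2}=2\lfloor K/2\rfloor\lceil K/2\rceil\eta/K^3\ge\varepsilon_n,$$

and all other scores vanish. From $|\hat\tau_k-\hat\tau_m|\le(1-\hat\tau_k)+(1-\hat\tau_m)$, we obtain

$$\mathbb E(\hat w_{1,2}\mid\boldsymbol Y)\le4\eta/K=o((nK)^{-1/2}).\tag{15}$$

For any other pair, the $\hat\tau_k$ are independent and symmetric about zero. They have the classical null variance $2(2n_k+5)/\{9n_k(n_k-1)\}\ge4/(9n_k)$, and their fourth moments are $O(n_k^{-2})$ by (F1). By the Paley–Zygmund inequality, there is an absolute $c>0$ such that each of the events

$$\hat\tau_k\ge c\sqrt{K/n},\qquad\hat\tau_k\le-c\sqrt{K/n}$$

has probability at least $c$. With probability tending to one, each of them occurs in at least $cK/2$ classes. In that case, $\hat w_{j,l}\ge c'(nK)^{-1/2}$.

By Markov's inequality, with probability tending to one, this bound holds for at least $(N-1)/2\ge q$ pairs. By (15), these pairs all rank above $(1,2)$ with probability tending to one. □

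### Proofs of Propositions 1 and 2

Under (C1), $D_k\asymp K^{-2}$ and $\lambda_k\asymp n/K$. By (4), we may replace these quantities by $K^{-2}$ and $n/K$ in (3) at the cost of constant factors. The constant vector $\theta_k=KB(n,K,L)$ is then feasible, which gives the lower bound.

Conversely, take a feasible $\theta$, and divide the classes into three sets according to the term that attains the minimum in $I_k(\theta_k)$. By Hölder's inequality, the sums of $\theta_k/K$ over these sets are at most $(L/n)^{1/2}$, $(KL/n^2)^{1/4}$, and $(K^3L/n^4)^{1/4}$. Also, $\sum_k\theta_k/K\le1$. This proves Proposition 1.

In Proposition 2 (i), $I_k(\theta)=\min(\lambda_k\theta^2,\lambda_k^2\theta^4)$. By Hölder's inequality, the two terms in the statement are the maxima of $\sum_kD_k\theta_k$ over $\theta\ge0$ subject to $\sum_k\lambda_k\theta_k^2\le L$ and to $\sum_k\lambda_k^2\theta_k^4\le L$, respectively. Dividing the classes as above bounds $\rho(L)$ by their sum. Since $\lambda_k\ge L\ge1$, both maximizers lie in $[0,1]^K$ and are feasible in (3). Hence $\rho(L)$ is at least the larger term.

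In Proposition 2 (ii), $D_k=\{(K-2)\pi_k+1\}/(2K^2)$. The minor classes have $D_k\asymp K^{-2}$ and $\lambda_k\asymp\alpha n/K$. By the argument for Proposition 1, their largest contribution to (3) is of order $B(\alpha n,K,L)$. For the major class, $D_1\le1/K$, and feasibility implies $\theta_1\le\min(1,\sqrt{2L/n})$. Its contribution is therefore at most $B(\alpha n,K,L)$. □
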